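\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\BlkDiag}{BlkDiag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sk}{skew}
\newcommand{\sod}{\mathrm{SO}(d)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Sharp Breakdown Threshold of the Anchored Spectral Estimator\\ for Rigid Motion Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
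Rigid motion synchronization asks for $n$ rigid motions of $\R^d$, given noisy measurements of their relative rotations and translations. The error bound of Zhao, Liu and Yue for their anchored spectral estimator (ASE) is linear in the rotation noise level $\sigma_1$ but quadratic in the translation noise level $\sigma_2$. We ask whether the quadratic term is real, and show that it is the sign of a phase transition. For random translations with covariance $C$, the transition occurs at $\sigma_2^2=(1+\lambda_{\min}(C)/2)\sqrt{n/\log n}$. Below this level, we find the mean squared rotation error of ASE with its exact leading constants. Above it, each eigenvector used by ASE localizes on a single pose. For Gaussian translations, ASE is then no better than random guessing, even if the rotation measurements are exact. In the critical window the error is quantized. It tends to $2k$, where the number $k$ of localized eigenvectors has a Poisson law capped at $d$, except that the rounding step fully repairs the case $k=1$.
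\end{abstract}

\noindent\textbf{Keywords:} Special Euclidean group synchronization, Spectral method, Eigenvector localization, Phase transition

\section{Introduction}\label{sec:intro}

The pose of a sensor in $\R^d$ is described by a rotation and a translation. In rigid motion synchronization, or SE-Sync, one measures how $n$ poses are placed relative to each other and tries to recover all of them, up to a common rigid motion. This is the estimation problem behind pose-graph mapping and the registration of multiple point sets~\cite{rosen,arrigoni}.

Spectral estimators are a popular way to solve it. A two-stage estimator finds the rotations from the relative rotations alone and fits the translations afterwards. A joint estimator also lets the relative translations inform the rotations. The anchored spectral estimator (ASE) of Zhao, Liu and Yue~\cite{zly} is a joint estimator. It rounds the bottom eigenvectors of the matrix $\Omega$ that remains when the translations are eliminated from the least squares problem.

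The guarantee in~\cite{zly} treats the two kinds of noise differently. For fixed $d$ and bounded translations, it bounds the error of every pose by $O((\sigma_1+\sigma_2+\sigma_2^2)\sqrt{\log n/n})$, provided that this quantity is small. Thus the rotation noise $\sigma_1$ may be almost $n^{1/2}$, while the translation noise $\sigma_2$ must stay below $n^{1/4}$. The term $\sigma_2^2$ comes from a block-diagonal part of $\Omega$ whose contribution to the least squares objective is constant on the feasible set. One might therefore expect the rounding step to remove its effect. This leads to our question:
\begin{quote}
\emph{Is the term $\sigma_2^2$ an artifact of the analysis? How much translation noise can ASE really tolerate?}
\end{quote}

\subsection{Contributions}
We answer the question for fixed $d\ge 2$ and independent random translations with covariance $C$, a setting that includes the synthetic experiment of~\cite{zly}. The critical noise level is given by
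\begin{equation}\label{eq:sc}
\sigma_c^2=\Big(1+\frac{\lambda_{\min}(C)}{2}\Big)\sqrt{\frac{n}{\log n}}.
\end{equation}
\begin{itemize}
\item First, below $\sigma_c$ the mean squared rotation error of ASE is asymptotic to $(\alpha_1\sigma_1^2+\alpha_2\sigma_2^2+\alpha_3\sigma_2^4)/n$, with explicit positive constants. So the quadratic term survives rounding. The formula also decides when ASE beats the two-stage approach, a comparison made empirically in~\cite{zly}.
\item Second, above $\sigma_c$ the eigenvectors localize, and the error jumps from $o(1)$ to at least $2d-2$. For Gaussian translations, or for even $d$, it jumps to its largest possible value $2d$. This happens even when $\sigma_1=0$, and while the least squares estimator is still consistent.
\item Third, for isotropic Gaussian translations we find the limit law of the error in the critical window. It is supported on $\{0,4,6,\dots,2d\}$. The value $2$ is missing because projection onto $\sod$ needs only $d-1$ informative eigenvectors.
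\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sk(A)=(A-A^\top)/2$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are increasing, and singular values $s_1\ge s_2\ge\cdots$ are decreasing. Subscripts on block matrices denote blocks. A nearest point of $\sod$ to $A$ in Frobenius norm is denoted by $\Pi(A)$.

All limits are for $n\to\infty$, and ``whp'' means with probability tending to one. The constants $c,c'>0$ do not depend on $n$ and may change from line to line. We write $a\prec b$, or $b\succ a$, if $|a|\le(\log n)^{c'}b$ whp, simultaneously over all free indices. The semidefinite order is written $\succeq$.

\section{The Spectral Method for SE-Sync}\label{sec:model}

\subsection{SE-Sync and Its Least Squares Estimator}
Let $R_1^*,\dots,R_n^*\in\sod$ be arbitrary and deterministic. Let the true translations $t_1,\dots,t_n$ be independent copies of a sub-Gaussian vector $t$ with mean zero and covariance $C$. We assume that $t$ has a fixed bounded density that is bounded away from zero near the origin. Examples are nondegenerate Gaussian laws and uniform laws on centered convex bodies. As in~\cite[Section~2]{zly}, for each ordered pair $i\ne j$ we observe
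\[
S_{ij}=R_i^*R_j^{*\top}+\sigma_1W_{ij},\qquad s_{ij}=R_i^*(t_j-t_i)+\sigma_2w_{ij}.
\]
The entries of all $W_{ij}\in\R^{d\times d}$ and $w_{ij}\in\R^d$ are standard Gaussian, and are independent of each other and of the translations. We set $W_{ii}=0$ and $w_{ii}=0$, so that $S_{ii}=I_d$ and $s_{ii}=0$. The noise levels may depend on $n$. Throughout, $\varepsilon\in(0,1/4)$ is an arbitrarily small constant and
\[
0<\sigma_1+\sigma_2\le n^{1/2-\varepsilon}.
\]

The least squares estimator minimizes $\sum_{i,j}(\|R_iR_j^\top-S_{ij}\|_\F^2+\|u_j-u_i-R_i^\top s_{ij}\|^2)$ over $R_i\in\sod$ and $u_i\in\R^d$. Eliminating the $u_i$ as in~\cite{rosen,zly} leaves
\begin{equation}\label{eq:ls}
\min_{R\in\sod^n}\tr(R^\top\Omega R),\qquad \Omega=2nI_{nd}-S-S^\top+\hat\Sigma-\frac1{2n}\hat T\hat T^\top .
\end{equation}
Here $\hat\Sigma=\BlkDiag(\sum_js_{ij}s_{ij}^\top)_{i\le n}$, and $\hat T\in\R^{nd\times n}$ has blocks $\hat T_{il}=\delta_{il}\sum_js_{ij}-s_{il}$. Our $\Omega$ is the symmetric part of the matrix in~\cite{zly}.

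\subsection{Anchored Spectral Estimator}
Let $\Phi=[\phi^1,\dots,\phi^d]$ consist of eigenvectors for the $d$ smallest eigenvalues of $\Omega$, in increasing order, with $\Phi^\top\Phi=nI_d$. ASE outputs
\[
\hat R_i=\Pi(\Phi_i\Phi_1^\top),\qquad i=1,\dots,n,
\]
and then fits the translations by linear least squares. In a multiple eigenspace the basis is drawn uniformly at random. Ties in $\Pi$ may be broken arbitrarily. We study the rotation error
\[
\ell(\hat R)=\min_{Q\in\sod}\frac1n\sum_{i=1}^n\|\hat R_i-R_i^*Q\|_\F^2,
\]
which is also a lower bound on the mean squared error of the full rigid motions. Averaging over $Q$ shows that $\ell\le2d$ always. Independent uniform guesses attain $2d$ in the limit.

\subsection{Other Spectral Estimators and Earlier Analyses}
The closest results are the bound of~\cite{zly} and the Davis--Kahan bound of Doherty, Rosen and Leonard~\cite{doherty}, who use the same relaxation without an anchor. Zhao, Zhu and So~\cite{dq} bound the error of a different estimator, based on dual quaternions. These are all upper bounds with non-sharp constants. They do not decide whether ASE is consistent when $\sigma_2$ is a constant multiple of $\sigma_c$.

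More is known for compact groups. Zhang~\cite{zhang} found the exact error of the spectral method over $\mathrm O(d)$ from a first-order approximation of the eigenvectors, and we follow that strategy below the threshold. The known spectral transition for compact groups~\cite{rg} occurs at noise of order $\sqrt n$, when outlying eigenvalues merge with the bulk. Rounded estimators in that regime are analyzed in~\cite{ck}. The transition found here has a different scale and a different cause. It is also unrelated to the loss that a noisy anchor causes in permutation synchronization~\cite{nz}.

The mechanism is known in mathematical physics. Aizenman, Shamis and Warzel~\cite[Theorem~2.1]{asw} consider a rank-one operator plus an independent scalar Gaussian potential. They show that its ground state switches abruptly from extended to localized as the potential grows. We observe that $\Omega$ is a matrix-valued version of this operator, with additional noise that depends on the potential. Localization alone does not settle our question, because rounding ignores the size of each block, and the small tails of localized eigenvectors could still determine the rotations. Much of our work goes into showing that they do not.

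\section{Estimation Error}\label{sec:main}

Put $m=2+\lambda_{\min}(C)$ and $D=2I_d+C+\frac12tt^\top$. Define the positive constants
\[
\alpha_1=(d-1)\E\tr D^{-2},\quad \alpha_2=\frac{d-1}2\,\E\tr(D^{-1}-2D^{-2}),\quad \alpha_3=\frac12\,\E\big[d\tr D^{-2}-(\tr D^{-1})^2\big].
\]

\begin{theorem}[Below the threshold]\label{thm:sub}
If $\sigma_2\le(1-\varepsilon)\sigma_c$, then
\[
\ell(\hat R)=(1+o_P(1))\,\frac{\alpha_1\sigma_1^2+\alpha_2\sigma_2^2+\alpha_3\sigma_2^4}{n}.
\]
In particular, $\ell(\hat R)\to0$ in probability.
\end{theorem}

\begin{theorem}[Above the threshold]\label{thm:super}
If $\sigma_2\ge(1+\varepsilon)\sigma_c$, then each column of $\Phi$ has a fraction $1-o_P(1)$ of its squared norm in a single block, and
\[
\ell(\hat R)\ge4\lfloor d/2\rfloor-o_P(1).
\]
Moreover, $\ell(\hat R)\to2d$ in probability if $d$ is even, or if the rotations that preserve the law of $t$ have no common nonzero fixed vector. The latter holds whenever $t$ is Gaussian.
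\end{theorem}

\begin{theorem}[Critical window]\label{thm:crit}
Let $t\sim N(0,\omega I_d)$, so that $m=2+\omega$. Suppose that for some $x\in\R$,
\[
\frac{m^2n}{4\sigma_2^4}=\log n+\frac{d-3}2\log\log n-x+o(1).
\]
Then $\ell(\hat R)$ converges in distribution to $2\min(\mathsf N,d)\,\mathbf 1\{\mathsf N\ge2\}$, where $\mathsf N$ is Poisson with mean $\kappa e^x$ and
\[
\kappa=\frac{2^{d/2-2}}{\Gamma(d/2)}\ \E\Big[\Big(\frac m\omega+\frac{\chi^2_{d-1}}2\Big)^{1/2}\Big]\exp\Big(-\frac{(d+1)m}{2d}\,\E\tr D^{-1}\Big).
\]
\end{theorem}

Neither the threshold nor the limit law depends on $\sigma_1$. Applied to bounded translations, Theorem~\ref{thm:super} shows that the hypothesis $\sigma_2^2\lesssim\sqrt{n/\log n}$ of~\cite{zly} is necessary, including its logarithm.

\subsection{Proof Outline}
Conjugating $\Omega$ by $\BlkDiag(R_i^*)$ preserves the law of the noise and the value of $\ell$. We therefore assume $R_i^*=I_d$, which makes the indices exchangeable. Let $X\in\R^{nd\times d}$ have all blocks equal to $I_d$, and set
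\[
\eta=\frac{1+\sigma_1+\sigma_2}{\sqrt n},\qquad \tau=\frac{\sigma_2^2\sqrt{n-1}}n,\qquad \beta=\frac{2\tau\sqrt{\log n}}m=\sqrt{1-\frac1n}\ \frac{\sigma_2^2}{\sigma_c^2}.
\]
Define the $d\times d$ matrices
\begin{gather*}
D_i=2I_d+C+\tfrac12t_it_i^\top,\qquad G_i=\frac1{\sqrt{n-1}}\sum_{j\ne i}(w_{ij}w_{ij}^\top-I_d),\qquad M_i=D_i+\tau G_i,\\
\cK_{ij}=\frac1n\Big(2I_d+\tfrac12\big(C+t_it_i^\top+t_jt_j^\top-t_it_j^\top\big)\Big).
\end{gather*}
Let $\cD$, $\cV$ and $\cM=\cD+\cV$ be block diagonal with blocks $D_i$, $\tau G_i$ and $M_i$. We define $\cN$ by
\begin{equation}\label{eq:H}
H:=\frac1n\big(\Omega-(n-1)\sigma_2^2I\big)=\cM-\cK+\cN .
\end{equation}
The matrix $H$ has the same eigenvectors as $\Omega$, and we will see that $\|\cN\|\prec\eta$. The low-rank term $\cK$ creates $d$ informative eigenvalues near zero. These compete with the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $\cM$, the smallest of which are close to $m(1-\beta)$. The first lemma describes the outcome.

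\begin{lemma}\label{lem:spec}
(a) In the setting of Theorem~\ref{thm:sub}, $\lambda_{d+1}(H)\ge\varepsilon$ whp.

(b) In the settings of Theorems~\ref{thm:super} and~\ref{thm:crit}, there is a random $k\in\{0,\dots,d\}$, invariant under relabeling of the indices, with the following properties. In the first setting $k=d$, and in the second $k$ converges in distribution to $\min(\mathsf N,d)$. For $a\le k$, whp $|\lambda_a(H)-\mu_a|\le n^{-c}$, and $\lambda_a(H)$ is at distance $\succ\beta$ from all other eigenvalues of $H$. For $k<a\le d$, we have $\lambda_a(H)=o_P(1)$, and $\phi^a/\sqrt n$ is within $o_P(1)$ of the range of $X$.
\end{lemma}

The second lemma linearizes ASE below the threshold. Let $\rho^2=(\sigma_1^2+\sigma_2^2+\sigma_2^4)/n$ and $Y_i=-\frac1nD_i^{-1}\sum_{j\ne i}\zeta_{ij}$, where
\[
\zeta_{ij}=-\sigma_1(W_{ij}+W_{ji}^\top)+\sigma_2\big(t_jw_{ij}^\top-\tfrac12t_i(w_{ij}+w_{ji})^\top\big)+\sigma_2^2(w_{ij}w_{ij}^\top-I_d).
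\]

\begin{lemma}\label{lem:lin}
In the setting of Theorem~\ref{thm:sub},
\[
\ell(\hat R)=\frac1n\sum_i\|\sk(Y_i)\|_\F^2+o_P(\rho^2)=\frac{\alpha_1\sigma_1^2+\alpha_2\sigma_2^2+\alpha_3\sigma_2^4}n+o_P(\rho^2).
\]
\end{lemma}

The third lemma shows that the first $k$ eigenvectors localize, and that their tails are driven by noise. Write the unit eigenvector of $\cM$ for $\mu_a$ as $e_{i_a}\otimes v_a$, so that it is supported on block $i_a$. Let
\[
L_{ji}=\sigma_1(W_{ji}+W_{ij}^\top)+\frac{\sigma_2}2\big(t_jw_{ij}^\top+w_{ji}t_i^\top\big).
\]

\begin{lemma}\label{lem:tail}
In the settings of Lemma~\ref{lem:spec}(b), let $a\le k$. For a suitable sign of $v_a$, we have $\|\phi^a/\sqrt n-e_{i_a}\otimes v_a\|\prec\eta$, and whp
\[
\frac1n\sum_{j\ne i_a}\Big\|\phi^a_j-\frac1{\sqrt n}(M_j-\mu_aI_d)^{-1}L_{ji_a}v_a\Big\|^2\le n^{-c}\,\frac{\eta^2}{\beta^2}.
\]
\end{lemma}

The last lemma carries this through the rounding step. For $a>k$ let $q_a=\frac1n\sum_j\phi_j^a$, and put $U=[q_{k+1},\dots,q_d]$. Lemma~\ref{lem:spec}(b) gives $U^\top U=I_{d-k}+o_P(1)$. Let $P$ be the orthogonal projector onto the range of $U$, and let $\bar R=\frac1n\sum_j\hat R_j$.

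\begin{lemma}\label{lem:round}
In the settings of Lemma~\ref{lem:spec}(b), the following hold.

(a) $\frac1n\sum_j\|P\hat R_j-P\|_\F^2=o_P(1)$.

(b) On the event $k\ge2$, we have $O\bar R=\bar R+o_P(1)$, uniformly over all $O\in\sod$ that preserve the law of $t$ and satisfy $OP=P$.

(c) On the event $k=d$, we have $\|\bar R\|_*=o_P(1)$ for even $d$, and $\|\bar R\|_*\le1+o_P(1)$ for odd $d$.
\end{lemma}

\begin{proof}[Proof of the theorems]
Theorem~\ref{thm:sub} follows from Lemma~\ref{lem:lin}. For the other two, we use
\[
\ell(\hat R)=2d-2\max_{Q\in\sod}\tr(Q^\top\bar R)\ge2d-2\|\bar R\|_*.
\]
The matrices $O$ in Lemma~\ref{lem:round}(b) form a compact group. Averaging over it gives $\bar R=P_0\bar R+o_P(1)$ when $k\ge2$, where $P_0$ projects onto the vectors fixed by the group.

In Theorem~\ref{thm:super} we have $k=d$ and $P=0$, so the claims follow from Lemmas~\ref{lem:tail} and~\ref{lem:round}(b),(c). For Gaussian $t$, changing the signs of any two coordinates in an eigenbasis of $C$ preserves the law, and hence $P_0=0$.

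Now consider Theorem~\ref{thm:crit}. If $k\le1$, the only $R\in\sod$ with $PR=P$ is $I_d$. Compactness and Lemma~\ref{lem:round}(a) then give $\ell(\hat R)=o_P(1)$. If $k\ge2$, the group is a copy of $\mathrm{SO}(k)$ and $P_0=P$. Hence $\bar R=P\bar R+o_P(1)=P+o_P(1)$, and $\ell(\hat R)=2d-2(d-k)+o_P(1)=2k+o_P(1)$.
\end{proof}

\section{Comparison with Other Estimators}\label{sec:comp}

\subsection{The Two-Stage Approach}
The spectral two-stage approach applies the same rounding to the bottom eigenvectors of $2nI-S-S^\top$. This is the case $t=0$, $\sigma_2=0$ of Lemmas~\ref{lem:spec}(a) and~\ref{lem:lin}, whose proofs do not use the density of $t$. Its error is therefore asymptotic to $d(d-1)\sigma_1^2/(4n)$, in agreement with~\cite{zhang}. Below the threshold, ASE has the smaller leading term if and only if
\[
\alpha_2\sigma_2^2+\alpha_3\sigma_2^4<\Big(\frac{d(d-1)}4-\alpha_1\Big)\sigma_1^2 .
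\]
For $d=3$ and $t\sim N(0,I_3)$, we have $(\alpha_1,\alpha_2,\alpha_3)\approx(0.56,0.34,0.012)$. With $\sigma_1=1$, the two errors cross near $\sigma_2=1.6$. This agrees qualitatively with the experiment in~\cite{zly}, which uses a different loss and favors ASE for moderate translation noise.

\subsection{The Least Squares Estimator}
The breakdown is caused by the relaxation. To see this, let $R$ solve~\eqref{eq:ls}, and let $H^*$ be the noiseless value of $H$. Trying $Q=R_j$ and averaging over $j$ gives $n\ell(R)\le2\|(I-XX^\top/n)R\|_\F^2$. Since $\tr(R^\top\cV R)$ is constant on $\sod^n$, comparing $R$ with the best-aligned $XQ$ and using Lemma~\ref{lem:struct}(a) gives
\[
n\ell(R)\le\tr(R^\top H^*R)\le2\|H-H^*-\cV\|\sqrt{nd}\,\sqrt{n\ell(R)}.
\]
Thus $\ell(R)\prec\eta^2$, so least squares is consistent in our whole range of noise levels.

The equal weighting of the two kinds of residual is not the cause either. Theorem~\ref{thm:super} covers $\sigma_1=\sigma_2$, where~\eqref{eq:ls} is the maximum likelihood problem. A fixed weight $b>0$ on the translation residuals amounts to a change in the unit of length, and only replaces the summand $1$ in~\eqref{eq:sc} by $1/b$.

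\section{Conclusions}
The quadratic dependence of ASE on the translation noise is real. It comes from a term that the least squares problem ignores, and it ends in a sharp localization transition at $\sigma_2\asymp(n/\log n)^{1/4}$. Our results are asymptotic, and concern fixed dimension, complete measurements and independent translations. We leave growing dimension and sparse measurement graphs open.

\section{Appendix}
We prove Lemmas~\ref{lem:spec}--\ref{lem:round} in turn. We freely use the standard bounds $\|t_i\|,\|w_{ij}\|,\|W_{ij}\|\prec1$, and $\|W\|,\|w\|\prec\sqrt n$ for the block matrices $W\in\R^{nd\times nd}$ and $w\in\R^{nd\times n}$. Note that $\eta\le2n^{-\varepsilon}$.

\subsection{Proof of Lemma~\ref{lem:spec}}

\subsubsection{Structure of the Data Matrix}

\begin{lemma}\label{lem:struct}
Let $H^*$ be the value of $H$ at $\sigma_1=\sigma_2=0$.

(a) We have $H^*X=0$ and $H^*\succeq2(I-XX^\top/n)$. Moreover, $\|H^*-\cD+\cK\|\prec n^{-1/2}$, $\|\cK_{ij}\|\prec1/n$ and $\|\cN\|\prec\eta$.

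(b) For $j\ne i$, $\|\cN_{ji}+L_{ji}/n\|\prec\eta^2/\sqrt n$.

(c) $\|HX+\cD Y\|_\F\prec\sigma_2\eta$.
\end{lemma}

\begin{proof}
For $y\in\R^{nd}$, completing the square gives
\[
y^\top\Big(\hat\Sigma-\frac1{2n}\hat T\hat T^\top\Big)y=\min_{u\in\R^n}\sum_{i,j}(u_j-u_i-y_i^\top s_{ij})^2.
\]
This is nonnegative, and without noise it vanishes when all $y_i$ are equal. The rotation part of $H^*$ is $2(I-XX^\top/n)$. The first two claims follow.

Put $\bar s_i=\frac1n\sum_js_{ij}$. Direct multiplication gives
\[
\frac1{n^2}(\hat T\hat T^\top)_{ji}=\delta_{ij}\bar s_i\bar s_i^\top+\frac1n\Big(\frac1n\sum_ls_{jl}s_{il}^\top-\bar s_js_{ij}^\top-s_{ji}\bar s_i^\top\Big).
\]
By Bernstein's inequality, $\|\bar s_i+t_i\|\prec\eta$, and for $j\neq i$ we have $\|\frac1n\sum_ls_{jl}s_{il}^\top-C-t_jt_i^\top\|\prec\sqrt n\,\eta^2$. Also $\|s_{ij}\|\prec\sqrt n\,\eta$. So for $j\ne i$ the expression in parentheses equals
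\[
C+t_jt_j^\top+t_it_i^\top-t_jt_i^\top+\sigma_2(t_jw_{ij}^\top+w_{ji}t_i^\top),
\]
up to an error $\prec\sqrt n\,\eta^2$. Adding the rotation part proves (b).

Without noise, (b) shows that the off-diagonal blocks of $H^*-\cD+\cK$ are $\prec n^{-3/2}$. Its diagonal blocks are $\prec n^{-1/2}$, because $H^*_{ii}$ equals $2I_d+(C+t_it_i^\top)-\frac12t_it_i^\top$ to that accuracy. Hence $\|H^*-\cD+\cK\|\prec n^{-1/2}$. The noiseless $\hat T/n$ has norm $\prec1$, and the noise changes $\hat T/n$ and $S/n$ by $\prec\eta$ in norm. It changes the $i$-th block of $\hat\Sigma/n$ by $\frac{n-1}n\sigma_2^2I_d+\tau G_i$ plus cross terms of size $\prec\eta$. Therefore $\|\cN\|\prec\eta$.

For (c), let $g_i=\frac{\sigma_2}{2n}\sum_j(w_{ji}-w_{ij})$. Then $\sum_ig_i=0$ and $\|g_i\|\prec\sigma_2/\sqrt n$. Row $l$ of $\hat T^\top X$ is $-2n(t_l-\frac1n\sum_jt_j+g_l)^\top$. Hence the $i$-th block of $\frac1n(\hat\Sigma-\frac1{2n}\hat T\hat T^\top)X$ is
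\[
\frac1n\sum_js_{ij}(\sigma_2w_{ij}+g_i-g_j)^\top=\frac{\sigma_2}n\sum_js_{ij}w_{ij}^\top+\bar s_ig_i^\top-\frac1n\sum_jt_jg_j^\top-\frac{\sigma_2}n\sum_jw_{ij}g_j^\top .
\]
Stack these blocks over $i$. The third term is a Gaussian sum of size $\prec\sigma_2/n$ in each block. The fourth has total Frobenius norm at most $\frac{\sigma_2}n\|w\|(\sum_j\|g_j\|^2)^{1/2}\prec\sigma_2\eta$. Replacing $\bar s_i$ by $-t_i$ also costs $\prec\sigma_2\eta$. What remains, together with the rotation part and the shift in~\eqref{eq:H}, is $\frac1n\sum_{j\neq i}\zeta_{ij}=-D_iY_i$.
\end{proof}

\subsubsection{The Lowest Eigenvalues of the Diagonal Blocks}
The pairs $(t_i,G_i)$ are i.i.d. Let $G$ be independent of $t$, with density proportional to $e^{-\|G\|_\F^2/4}$ on the symmetric $d\times d$ matrices. By the Wishart formula, the log-density of $G_i$ at $A$ is a constant plus
\[
\frac{n-d-2}2\tr\log\Big(I_d+\frac A{\sqrt{n-1}}\Big)-\frac{\sqrt{n-1}}2\tr A=-\frac{\|A\|_\F^2}4+o(1),
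\]
uniformly on the ball $\|A\|_\F\le\log n$. By Bernstein's inequality, both laws put mass $O(n^{-10})$ outside this ball. So the two densities have ratio $1+o(1)$ on the ball, and uniformly over Borel sets $\mathcal A$,
\begin{equation}\label{eq:goe}
\Prob((t_i,G_i)\in\mathcal A)=(1+o(1))\,\Prob((t,G)\in\mathcal A)+O(n^{-10}).
\end{equation}
Since $\|G\|_\F^2/2$ is chi-squared, it follows for fixed $\theta\in(0,2]$ that
\begin{equation}\label{eq:chi}
\Prob\big(\|G_i\|_\F\ge2\theta\sqrt{\log n}\big)\le n^{-\theta^2+o(1)}.
\end{equation}
As $D_i\succeq mI_d$, a union bound gives
\begin{equation}\label{eq:mu1}
\mu_1\ge m-(1+o_P(1))m\beta .
\end{equation}
If $\tau>0$ and $M_i$ has two eigenvalues at most $m-\tau u$, where $u>0$, then $\|G_i\|_\F\ge\sqrt2\,u$. Hence
\begin{equation}\label{eq:two}
\Prob(\lambda_2(M_i)\le m-\tau u)\le n^{-2+o(1)}\qquad\text{whenever } u\sim2\sqrt{\log n},
\end{equation}
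and the same holds with $G$ in place of $G_i$.

\begin{lemma}\label{lem:levels}
Suppose $\beta\ge1/2$. Then $\mu_a=m-(1+o_P(1))m\beta$ for $a\le d+1$, and the indices $i_1,\dots,i_{d+1}$ are distinct whp. For $a\le d$, we have $\mu_{a+1}-\mu_a\succ\beta$ and $|t_{i_a}^\top v_a|\succ1$.
\end{lemma}

\begin{proof}
Define $u>0$ by $e^{-u^2/4}=(\log n)^{d^2+d+1}/n$. Call an index $i$ \emph{deep} if $\lambda_1(M_i)\le m-\tau u$. Let $v$ be a unit bottom eigenvector of $C$. Since $\tau\ge c/\sqrt{\log n}$, testing $M_i$ on $v$ shows that $i$ is deep whenever
\[
\|t_i\|\le1/\log n\qquad\text{and}\qquad\|G_i+(u+2/u)vv^\top\|_\F\le1/u .
\]
This event has probability at least $c(\log n)^{-d-d^2}e^{-u^2/4}=c(\log n)/n$. So the number of deep indices tends to infinity in probability. With~\eqref{eq:mu1} and~\eqref{eq:two}, this proves the first sentence of the conclusion.

We may restrict to $\|t_i\|,\|G_i\|_\F\le\log n$. A deep index has $\|G_i\|_\F\ge u$, so on that event the joint density of $(t_i,G_i)$ is $O(e^{-u^2/4})$. Change variables to $(t_i,G_i')$, where $G_i'=(M_i-mI_d)/\tau$. This preserves Lebesgue measure, and the new variables lie in a ball of radius $\log^3n$.

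Let $v(G')$ denote a unit bottom eigenvector of $G'$. Inside that ball, for any $y\in\R$, each of the sets
\[
\{|t^\top v(G')|\le\delta\},\qquad\{|\lambda_1(G')-y|\le\delta\}
\]
has volume at most $\delta(\log n)^{c'}$. For the first set, integrate over $t$ first. For the second, integrate along the direction $I_d$ first. Now take union bounds over indices and over pairs of indices. With probability at least $1-o(1)-\delta(\log n)^{c'}$, every deep $i$ has $|t_i^\top v(G_i')|>\delta$, and distinct deep $i,j$ have $|\lambda_1(M_i)-\lambda_1(M_j)|>\tau\delta$. Take $\delta=(\log n)^{-c'-1}$ and note that $\tau\succ\beta$.
\end{proof}

\begin{lemma}\label{lem:int}
In the setting of Theorem~\ref{thm:crit}, let $E_n=-\tau^2\frac{d+1}d\,\E\tr D^{-1}$. For each fixed $y\in\R$,
\[
n\,\Prob\big(\lambda_1(M_i)\le E_n+y\tau^2\big)\to\kappa e^{x+my/2}.
\]
\end{lemma}

\begin{proof}
Put $u=(m-E_n-y\tau^2)/\tau\sim2\sqrt{\log n}$ and $h=t/\sqrt{2\tau}$. By~\eqref{eq:goe}, \eqref{eq:two} and the symmetry $G\mapsto-G$, we may replace the probability by the expected number of eigenvalues of $G-hh^\top$ in $[u,\infty)$.

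Apply the Kac--Rice formula to $(\lambda,v)\mapsto(G-hh^\top-\lambda I)v$ on $\R\times\mathbb S^{d-1}$. Each eigenvalue gives two zeros. By rotation invariance we may evaluate the integrand at $v=e_1$. Write $h=(h_0,h')\in\R\times\R^{d-1}$, and let $G^\circ$ be the lower right $(d-1)\times(d-1)$ block of $G$. The mean density of eigenvalues is then
\[
\varrho(\lambda)=\frac{\pi^{d/2}}{\Gamma(d/2)}\ \E\bigg[\frac{\exp\big(-\frac14(\lambda+h_0^2)^2-\frac12h_0^2\|h'\|^2\big)}{\sqrt{4\pi}\,(2\pi)^{(d-1)/2}}\,\big|\det(\lambda I+h'h'^\top-G^\circ)\big|\bigg].
\]
Substitute $t=(\tau r,t')$. The variable $r$ has density $\tau(2\pi\omega)^{-1/2}e^{-\tau^2r^2/(2\omega)}$, and the exponent becomes
\[
-\frac{\lambda^2}4-\frac{r^2}4\Big(\lambda\tau+\frac{\|t'\|^2}2\Big)-\frac{\tau^2r^4}{16}.
\]
For $\lambda\in[u,u+1]$ we have $\lambda\tau\to m$. The determinant divided by $\lambda^{d-1}$ tends to $1+\|t'\|^2/(2m)$, and is bounded by a polynomial in $\|t'\|$ and $\|G^\circ\|$. Dominated convergence and integration over $r$ give, uniformly on this interval,
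\[
\varrho(\lambda)\sim\frac{2^{-d/2}}{\Gamma(d/2)}\,\E\Big[\Big(\frac m\omega+\frac{\chi_{d-1}^2}2\Big)^{1/2}\Big]\lambda^{d-2}e^{-\lambda^2/4}.
\]
The range $\lambda>u+1$ is negligible, since there $\varrho(\lambda)=O(\lambda^{d-1}e^{-\lambda^2/4})$. The claim now follows from
\[
\int_u^\infty\lambda^{d-2}e^{-\lambda^2/4}\,d\lambda\sim2u^{d-3}e^{-u^2/4},\qquad \frac{u^2}4=\frac{m^2n}{4\sigma_2^4}+\frac m2\Big(\frac{d+1}d\,\E\tr D^{-1}-y\Big)+o(1).\qedhere
\]
\end{proof}

\subsubsection{The Bottom of the Spectrum}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Let $\theta=\varepsilon/(10m)$ and $\cB=\{i:\|G_i\|_\F>2\theta\sqrt{\log n}\}$. By~\eqref{eq:chi}, $|\cB|\le n^{1-c}$ whp. Let $\cV'$ be $\cV$ with the blocks in $\cB$ set to zero, so that $\|\cV'\|\le\varepsilon\beta/10$. Put $H'=\cD+\cV'-\cK$, and let $H''$ be its principal submatrix on the blocks outside $\cB$. The rows of $\cK$ indexed by $\cB$ have Frobenius norm $\prec\sqrt{|\cB|/n}$. So whp
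\begin{equation}\label{eq:split}
\|H-\cM_\cB\oplus H''\|\le n^{-c},\qquad\|H'-\cD_\cB\oplus H''\|\le n^{-c},
\end{equation}
where the subscript denotes restriction to $\cB$. By Lemma~\ref{lem:struct}(a), Weyl's inequality and interlacing,
\begin{equation}\label{eq:inter}
\lambda_1(H'')\ge-\varepsilon\beta/10-o_P(1),\qquad\lambda_{d+1}(H'')\ge\lambda_{d+1}(H')\ge2-\varepsilon\beta/10-o_P(1).
\end{equation}

\emph{Below the threshold.} Here $\beta\le1-\varepsilon$, so $\mu_1\ge2\varepsilon-o_P(1)$ by~\eqref{eq:mu1}. Part (a) follows from~\eqref{eq:split} and~\eqref{eq:inter}.

\emph{Above the threshold.} Here $\beta\ge1+\varepsilon$ for large $n$, so $\mu_{d+1}\le-\varepsilon\beta$ whp by Lemma~\ref{lem:levels}. Thus $\mu_1,\dots,\mu_{d+1}$ are eigenvalues of $\cM_\cB$ and lie below the spectrum of $H''$. It follows that $|\lambda_a(H)-\mu_a|\le n^{-c}$ for $a\le d+1$. The gaps are given by Lemma~\ref{lem:levels}.

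\emph{In the critical window.} Here $\beta\to1$ and $\tau\asymp(\log n)^{-1/2}$. We first locate the $d$ lowest eigenvalues of $H'$. Let $V_i'$ be the blocks of $\cV'$, and put $Y_i'=-D_i^{-1}V_i'$ and $X'=X+Y'$. Each $V_i'$ is independent of $t_i$, and has mean $O(n^{-c})$ by $\E G_i=0$ and~\eqref{eq:chi}. The product $\cK Y'$ depends on $Y'$ only through averages of $Y_i'$ against monomials in $t_i$ of degree at most two. Chebyshev's inequality therefore gives $\|\cK Y'\|_\F\le n^{1/2-c}$ whp. Hence $\|H'X'-\cV'Y'\|_\F\le n^{1/2-c}$ whp, and
\[
\|H'X'\|_\F=O_P(\tau^2\sqrt n),\qquad\frac{X'^\top X'}n=I_d+o_P(1),\qquad\frac{X'^\top H'X'}n=-\tau^2\,\E[G_1D_1^{-1}G_1]+o_P(\tau^2).
\]
For a fixed symmetric matrix $A$ we have $\E[G_1AG_1]=A+(\tr A)I_d$. By isotropy, the last display has main term $E_nI_d$.

Since $\lambda_{d+1}(H')\ge1$ whp, the component of $X'$ orthogonal to the bottom $d$-dimensional eigenspace of $H'$ has norm at most $\|H'X'\|_\F$. It contributes $O_P(\tau^4)$ to $X'^\top H'X'/n$. So the $d$ lowest eigenvalues of $H'$ are $E_n+o_P(\tau^2)$, and their eigenspace is within $o_P(1)$ of the range of $X$. Because $\cD\succeq2I$, the second bound in~\eqref{eq:split} transfers both statements to $H''$.

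Let $N$ be the number of $i$ with $\lambda_1(M_i)\le E_n$, and let $k=\min(N,d)$. The variable $N$ is binomial, so it converges in distribution to $\mathsf N$ by Lemma~\ref{lem:int}. By~\eqref{eq:two}, whp $N$ is also the number of $\mu_a\le E_n$. For $0<\delta<1$, the same two facts give
\[
\limsup_n\ \Prob\Big(\min_a|\mu_a-E_n|\le\delta\tau^2\Big)\le\kappa e^x(e^{m\delta/2}-e^{-m\delta/2}).
\]
Let $\delta\to0$. Whp, the smallest interval containing $E_n$ and the $d$ lowest eigenvalues of $H''$ is at distance at least $\tau^3\succ1$ from every $\mu_a$. So the spectrum of $\cM_\cB\oplus H''$ begins with $\mu_1,\dots,\mu_N$, followed by this isolated cluster of $d$ eigenvalues. Part (b) follows from~\eqref{eq:split}, Lemma~\ref{lem:levels}, Weyl's inequality and the Davis--Kahan theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}

\begin{proof}
Here $\rho\to0$ and $\tau\to0$. Given the translations, the $\zeta_{ij}$ are centered, and they are independent for different unordered pairs $\{i,j\}$. Expanding moments gives
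\[
\E\|Y_i\|_\F^4=O(\rho^4),\qquad \E\|(\cK Y)_i\|_\F^2+\E\|X^\top Y/n\|_\F^2=O(\rho^2/n).
\]
By Cauchy--Schwarz, $\E\|\tau G_iY_i\|_\F^2=O(\tau^2\rho^2)$. With Lemma~\ref{lem:struct}, it follows that
\[
H(X+Y)=(HX+\cD Y)+\cV Y-\cK Y+\cN Y
\]
has Frobenius norm $o_P(\rho\sqrt n)$.

Let $\tilde X$ be the projection of $X+Y$ onto the range of $\Phi$. Lemma~\ref{lem:spec}(a) gives $\|\tilde X-X-Y\|_\F=o_P(\rho\sqrt n)$, and hence $\tilde X^\top\tilde X/n=I_d+o_P(\rho)$. The products $\Phi_i\Phi_1^\top$ do not change when $\Phi$ is multiplied on the right by an orthogonal matrix. So we may take
\[
\Phi=\tilde X(\tilde X^\top\tilde X/n)^{-1/2}=X+Y+Z,\qquad\|Z\|_\F=o_P(\rho\sqrt n).
\]
This choice commutes with relabeling. By exchangeability, $\Delta:=\Phi_1^\top-I_d$ is $O_P(\rho)$.

For every matrix $A$ we have $\Pi(I_d+A)=I_d+\sk(A)+O(\min(\|A\|,\|A\|^2))$. For small $A$ this is the Taylor expansion of the polar factor, and otherwise it follows from boundedness of $\Pi$. Also $\min(a+b,(a+b)^2)\le4a^2+2b$ for $a,b\ge0$. When $\|\Delta\|\le1$, these facts give
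\[
\hat R_i=I_d+\sk(\Delta)+\sk(Y_i)+O\big(\|Y_i\|^2+\|\Delta\|^2+\|Z_i\|\big).
\]
The remainder is $o_P(\rho)$ in root mean square over $i$. So $\bar R=I_d+\sk(\Delta)+o_P(\rho)$ is within $o_P(\rho)$ of $\sod$. The first equality of the lemma follows from
\[
\ell(\hat R)=\frac1n\sum_i\|\hat R_i-\bar R\|_\F^2+\min_{Q\in\sod}\|\bar R-Q\|_\F^2 .
\]

For the second equality, condition on the translations. The matrices $Y_i$ and $Y_j$ become independent when the summands $\zeta_{ij}$ and $\zeta_{ji}$ are deleted, and this changes them by $O(\rho/\sqrt n)$ in $L^4$. Thus $\frac1n\sum_i\|\sk(Y_i)\|_\F^2$ has expected conditional variance $o(\rho^4)$. It remains to find its conditional mean.

The parts of $\zeta_{ij}$ that are linear and quadratic in the noise are uncorrelated. The linear part has independent centered columns, each with covariance
\[
2\sigma_1^2I_d+\sigma_2^2\big((t_j-\tfrac12t_i)(t_j-\tfrac12t_i)^\top+\tfrac14t_it_i^\top\big).
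\]
The coefficient of $\sigma_2^2$, averaged over $j$, is $D_i-2I_d+o_P(1)$ uniformly in $i$. A $d\times d$ matrix $A$ with independent centered columns of covariance $\Sigma$ satisfies $\E\|\sk(A)\|_\F^2=\frac{d-1}2\tr\Sigma$. After multiplying by $D_i^{-1}$ and averaging over $i$, the linear part therefore contributes $(\alpha_1\sigma_1^2+\alpha_2\sigma_2^2)/n+o_P(\rho^2)$.

For the quadratic part, work in an eigenbasis of $D_i$, with eigenvalues $\delta_1,\dots,\delta_d$. Then
\[
\E\big\|\sk\big(D_i^{-1}(w_{ij}w_{ij}^\top-I_d)\big)\big\|_\F^2=\frac14\sum_{a\ne b}(\delta_a^{-1}-\delta_b^{-1})^2=\frac12\big(d\tr D_i^{-2}-(\tr D_i^{-1})^2\big).
\]
This part contributes $\alpha_3\sigma_2^4/n+o_P(\rho^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
Write $i=i_a$, $v=v_a$, $\mu=\mu_a$ and $e=e_i\otimes v$. Let $\cG$ be the pseudoinverse of $\cM-\mu I$. It is block diagonal, and $\|\cG\|\prec1/\beta$ by Lemma~\ref{lem:levels}. Put $y=-\cG\cN e$ and $\delta=e^\top\cN e$. Then $y\perp e$, $\|y\|\prec\eta/\beta$, and
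\begin{equation}\label{eq:quasi}
\big(H-(\mu+\delta)I\big)(e+y)=-\cK e-\cK y+(\cN-\delta I)y .
\end{equation}
The first term on the right has norm $\prec n^{-1/2}$, and the last has norm $\prec\eta^2$.

To bound $\cK y$, define $y^0_i=0$ and $y^0_j=\frac1n(M_j-\mu I_d)^{-1}L_{ji}v$ for $j\ne i$. By Lemma~\ref{lem:struct}(b),
\begin{equation}\label{eq:y0}
\|y_j-y_j^0\|\prec\frac{\eta^2}{\beta\sqrt n}\qquad(j\ne i).
\end{equation}
Since also $\|y_i\|\prec\eta$, we get $\|\cK(y-y^0)\|\prec\eta^2+\eta/\sqrt n$.

Now condition on the translations, and on each $W_{jl}$ and each $w_{jl}$ up to its sign. This determines $\cK$ and $\cM$, and hence $i$, $\mu$ and $\pm v$. The signs remain independent and uniform. Each block of $\cK y^0$ is then a sum of $O(n)$ independently signed terms of size $\prec\eta n^{-3/2}$. Hoeffding's inequality gives $\|\cK y^0\|\prec\eta/\sqrt n$.

The right side of~\eqref{eq:quasi} therefore has norm $\prec n^{-1/2}+\eta^2$. This is at most $n^{-c}\eta$ whp, because $\sigma_2\ge n^{1/5}$ in the present settings. By Lemma~\ref{lem:spec}(b), every eigenvalue of $H$ other than $\lambda_a(H)$ is at distance $\succ\beta$ from $\mu+\delta$. So the component of $e+y$ orthogonal to $\phi^a$ has norm at most $n^{-c}\eta/\beta$ whp. As $\|e+y\|^2=1+\|y\|^2$, it follows that for a suitable sign
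\[
\|\phi^a/\sqrt n-e-y\|\le n^{-c}\eta/\beta\qquad\text{whp}.
\]
Together with~\eqref{eq:y0}, this proves both claims.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\subsubsection{Stability of the Projection}
When $0<k<d$, the matrices $\Phi_j\Phi_1^\top$ are badly conditioned. We need a perturbation bound that does not involve the condition number. Bounds of this kind for the unitary polar factor are due to Li~\cite{li}. For $\sod$, a relative gap is also required.

\begin{lemma}\label{lem:stab}
Let $A$ be invertible with $s_d(A)\le(1-g)s_{d-1}(A)$, where $0<g<1$, and let $\|\Delta\|\le g/8$. Then $\Pi(A)$ and $\Pi((I_d+\Delta)A)$ are unique, and they differ by $O(\|\Delta\|/g)$.
\end{lemma}

\begin{proof}
Let $A_u=(I_d+u\Delta)A$ for $u\in[0,1]$. Each singular value changes by a factor in $[1-g/8,1+g/8]$, so $s_d(A_u)\le(1-g/2)s_{d-1}(A_u)$. By the singular value formula for $\Pi$, the rotation $R=\Pi(A_u)$ is unique and smooth in $u$. Moreover $A_u=\Sigma R$, where $\Sigma$ is symmetric with eigenvalues $(\nu_1,\dots,\nu_d)=(s_1,\dots,s_{d-1},\pm s_d)$.

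Write $\dot R=\Xi R$ with $\Xi$ skew-symmetric, and $\dot A_u=JA_u$ with $\|J\|\le2\|\Delta\|$. Differentiating $A_u=\Sigma R$ gives $\dot\Sigma+\Sigma\Xi=J\Sigma$. Subtracting the transpose gives $\Sigma\Xi+\Xi\Sigma=J\Sigma-\Sigma J^\top$. In an eigenbasis of $\Sigma$, for $a\ne b$,
\[
|\Xi_{ab}|\le\|J\|\,\frac{|\nu_a|+|\nu_b|}{|\nu_a+\nu_b|}\le\frac{8\|\Delta\|}g .
\]
Integrating over $u$ finishes the proof.
\end{proof}

\subsubsection{Analysis of the Anchored Rounding}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We work on the event that $k$ takes a given value. We say that a property holds for \emph{most} $j$ if it fails for only $o_P(n)$ indices. If the definition of the property commutes with relabeling, then by exchangeability it also holds whp for the anchor $j=1$.

By Lemmas~\ref{lem:spec}(b) and~\ref{lem:tail}, $\Phi_j=[0,U]+o(1)$ for most $j$, and hence whp for $j=1$. So $\Phi_j\Phi_1^\top=P+o(1)$ for most $j$. Comparing $\hat R_j$ with the competitor $I_d$ gives $\tr(\hat R_j^\top P)\ge\tr P-o(1)$. Since $\|P\hat R_j-P\|_\F^2=2\tr P-2\tr(\hat R_j^\top P)$, part (a) follows. From now on, $k\ge2$.

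\medskip\noindent\emph{Step 1: the delocalized columns.} This step is needed only if $k<d$, in which case $t$ is isotropic Gaussian. Fix $a>k$ and write $\lambda_a=\lambda_a(H)$. By the definition of $\cK$,
\[
(\cK\phi^a)_j=p_a+\tfrac12(t_j^\top q_a-r_a)t_j,
\]
where $r_a=\frac1n\sum_lt_l^\top\phi_l^a$ and $p_a=(2I_d+\frac12C)q_a+\frac1{2n}\sum_lt_lt_l^\top\phi^a_l$. By Cauchy--Schwarz, $p_a$, $q_a$ and $r_a$ are bounded whp. Recall the set $\cB$ from the proof of Lemma~\ref{lem:spec}. For $j\notin\cB$ and $|\lambda|\le1/2$ we have $M_j-\lambda I_d\succeq I_d$. The eigenvalue equation therefore gives
\begin{equation}\label{eq:ext}
\frac1n\sum_{j\notin\cB}\big\|\phi_j^a-(M_j-\lambda_aI_d)^{-1}\big(p_a+\tfrac12(t_j^\top q_a-r_a)t_j\big)\big\|^2\le\|\cN\|^2\prec\eta^2 .
\end{equation}

Consider the averages over $j$ of $\mathbf 1\{j\notin\cB\}(M_j-\lambda I_d)^{-1}$ multiplied by $I_d$, by $t_jt_j^\top$ and by $t_j$. Whp they are within $O(n^{-1/4})$ of their means, uniformly in $|\lambda|\le1/2$. This follows from Chebyshev's inequality on a grid of mesh $n^{-1/4}$ and Lipschitz continuity in $\lambda$. By orthogonal invariance, the means are $b_1I_d$, $b_2I_d$ and $0$, with bounded scalars $b_1(\lambda)\ge c$ and $b_2(\lambda)$.

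The indices in $\cB$ contribute at most $\sqrt{|\cB|/n}$ to $q_a$. Averaging the approximation in~\eqref{eq:ext} thus yields $q_a=b_1p_a+\frac12b_2q_a+O(n^{-c})$. Hence whp
\begin{equation}\label{eq:par}
p_a=\gamma_aq_a+O(n^{-c})\qquad\text{for a bounded scalar }\gamma_a .
\end{equation}

\medskip\noindent\emph{Step 2: a local model for $\Phi_j$.} Let $\cI=(i_1,\dots,i_k)$. For $j\notin\cI$, obtain $\tilde G_j$ from $G_j$ by omitting the $k$ summands indexed by $\cI$. Put $\tilde M_j=D_j+\tau\tilde G_j$, so that $\|\tilde M_j-M_j\|\prec\beta/\sqrt n$. Let
\[
z_j=\big(t_j,\ \tilde G_j,\ (W_{ji},W_{ij},w_{ji},w_{ij})_{i\in\cI}\big).
\]
Define $\Psi(z_j)\in\R^{d\times d}$ to have $a$-th column
\[
\begin{cases}
\dfrac\beta{\eta\sqrt n}\,(\tilde M_j-\mu_aI_d)^{-1}L_{ji_a}v_a,&a\le k,\\[2ex]
(\tilde M_j-\lambda_aI_d)^{-1}\big(\gamma_aq_a+\tfrac12(t_j^\top q_a-r_a)t_j\big),&a>k,
\end{cases}
\]
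with $\Psi=0$ if an inverse does not exist. We collect all the quantities other than $z_j$ in this formula, including $t_{i_a}$ and the numbers that depend on $n$, in a parameter $\Theta$ of fixed dimension.

Let $\Lambda=\BlkDiag((\eta/\beta)I_k,I_{d-k})$ and $F_j=\Phi_j\Lambda^{-1}$. Whp, $M_j-\mu_aI_d\succeq\beta I_d$ for all $j\notin\cB$ and $a\le k$. Lemma~\ref{lem:tail}, \eqref{eq:ext}, \eqref{eq:par} and Markov's inequality then give
\begin{equation}\label{eq:model}
\|F_j-\Psi(z_j)\|\le n^{-c}\qquad\text{for most }j .
\end{equation}

\medskip\noindent\emph{Step 3: a uniform law of large numbers.} Both $\cI$ and $\Theta$ depend on the data. For each \emph{fixed} tuple $\cI$ of distinct indices, however, the $z_j$ with $j\notin\cI$ are i.i.d., and their listed components are independent. Let $z$ be an independent copy.

Let $\psi(z,\Theta,B)$ be a fixed bounded semialgebraic function, where $B$ is a further finite-dimensional parameter. Its superlevel sets in $z$ form a semialgebraic family, and such a family has finite VC dimension $V$~\cite[Chapter~5]{vdd}. For $N$ i.i.d. samples, the Vapnik--Chervonenkis inequality~\cite[Theorem~12.5]{dgl} and Sauer's lemma bound the probability of a uniform deviation larger than $\delta$ over these sets by $8(N+1)^Ve^{-N\delta^2/32}$. A union bound over the at most $n^d$ tuples gives
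\begin{equation}\label{eq:ulln}
\sup_{\cI,\Theta,B}\Big|\frac1n\sum_{j\notin\cI}\psi(z_j,\Theta,B)-\E_z\psi(z,\Theta,B)\Big|=o_P(1).
\end{equation}
In particular, a semialgebraic property holds for most $z_j$ if and only if it has probability $1-o_P(1)$ under $z$, with the parameters frozen.

\medskip\noindent\emph{Step 4: nondegeneracy.} Freeze $\Theta$ at a value satisfying the whp bounds above. In statements about $\Psi=\Psi(z)$, the symbols $\prec$ and ``whp'' now refer to $z$, whose first two components we call $t$ and $\tilde G$. Split $\Psi=[\Psi',\Psi'']$ after the $k$-th column.

The matrix $\Psi''$ depends only on $(t,\tilde G)$. By Lemma~\ref{lem:spec}(b), \eqref{eq:model} and~\eqref{eq:ulln}, $\|\Psi''-U\|\le1/4$ whp, so its singular values lie in $[1/2,2]$. Also, whp the eigenvalues of $(\tilde M-\mu_aI_d)/\beta$ lie between $1$ and a power of $\log n$. Condition on such a pair $(t,\tilde G)$ with $\|t\|\le\log n$.

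The columns of $\Psi'$ are now independent centered Gaussian vectors, since the $i_a$ are distinct. The factor $L_{ji_a}v_a$ in the $a$-th column has covariance
\[
\Big(2\sigma_1^2+\frac{\sigma_2^2}4(t_{i_a}^\top v_a)^2\Big)I_d+\frac{\sigma_2^2}4tt^\top .
\]
Since $1\prec|t_{i_a}^\top v_a|\prec1$, each column of $\Psi'$ has a covariance with eigenvalues between $(\log n)^{-c'}$ and $(\log n)^{c'}$. This is true even if $\sigma_1=0$.

Let the columns of $Q_0\in\R^{d\times k}$ be an orthonormal basis of the orthogonal complement of the range of $\Psi''$, and put $Z=Q_0^\top\Psi'$. Then $Z\in\R^{k\times k}$ has density at most $(\log n)^{c'}$, and $\|\Psi'\|,\|Z^{-1}\|\prec1$. It follows that $\|\Psi\|,\|\Psi^{-1}\|\prec1$. The first $k$ rows of $\Psi^{-1}$ are $Z^{-1}Q_0^\top$. By~\eqref{eq:model}, \eqref{eq:ulln} and exchangeability, the anchor also satisfies $\|F_1\|,\|F_1^{-1}\|\prec1$.

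Now freeze $B=\Lambda^2F_1^\top$ as well. We claim that
\begin{equation}\label{eq:gap}
1-\frac{s_d(\Psi B)}{s_{d-1}(\Psi B)}\succ1 .
\end{equation}
Let $J$ consist of the first $k$ columns of $F_1^{-\top}$, so that $1\prec\|J\|\prec1$. Whp,
\[
(\eta/\beta)^2(\Psi B)^{-1}=JZ^{-1}Q_0^\top+O(n^{-c}).
\]
Since $k\ge2$ and $\|JZ^{-1}\|\prec1$, it suffices to show that $s_1(JZ^{-1})^2-s_2(JZ^{-1})^2\succ1$.

Let $V_J$ be the matrix of right singular vectors of $J$, and let $y_1^\top,\dots,y_k^\top$ be the rows of $V_J^\top Z^{-1}$. Then $JZ^{-1}$ has the same singular values as the matrix with rows $s_a(J)y_a^\top$. Delete the first row of this matrix. Let $s$ be the norm of what remains, and let $h$ be a top unit right singular vector of it. Interlacing and testing on $h$ give
\[
s_2(JZ^{-1})\le s,\qquad s_1(JZ^{-1})^2\ge s^2+\|J\|^2(y_1^\top h)^2 .
\]
The density of $Z^{-1}$ is that of $Z$ multiplied by $|\det Z|^{2k}$. So, outside an event of vanishing probability, both the norm and the density of $(y_1,\dots,y_k)$ are bounded by a power of $\log n$. The vector $h$ depends only on $y_2,\dots,y_k$. Integrating over $y_1$ first gives $\Prob(|y_1^\top h|\le\delta)\le\delta(\log n)^{c'}+o(1)$. Hence $|y_1^\top h|\succ1$, which proves~\eqref{eq:gap}.

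\medskip\noindent\emph{Step 5: symmetry.} By Steps 2--4, for most $j$ the matrix $\Psi(z_j)B$ satisfies~\eqref{eq:gap}, and
\[
\Phi_j\Phi_1^\top=F_jB=(I_d+\Delta_j)\Psi(z_j)B\qquad\text{with }\|\Delta_j\|\le n^{-c}.
\]
Let $\Pi_0$ equal $\Pi$ where the projection is unique, and $0$ elsewhere. This map is semialgebraic, and $\Pi_0(OA)=O\Pi_0(A)$ for $O\in\sod$. Lemma~\ref{lem:stab} and~\eqref{eq:ulln} give
\begin{equation}\label{eq:mean}
\bar R=\E_z\Pi_0(\Psi(z)B)+o_P(1).
\end{equation}

Let $O$ be as in part (b). Then $OCO^\top=C$ and $Oq_a=q_a$ for $a>k$. The map
\[
(t_j,\tilde G_j,W_{ji},W_{ij},w_{ji},w_{ij})\mapsto(Ot_j,\,O\tilde G_jO^\top,\,OW_{ji},\,W_{ij}O^\top,\,Ow_{ji},\,w_{ij})
\]
preserves the law of $z$. With $\Theta$ frozen, it turns $\Psi$ into $O\Psi$. So the expectation in~\eqref{eq:mean} is invariant under left multiplication by $O$, which proves (b).

Finally, let $k=d$. Negating the variables $W_{ji},W_{ij},w_{ji},w_{ij}$ in $z$ turns $\Psi$ into $-\Psi$. So the expectation in~\eqref{eq:mean} equals $\frac12\E_z[\Pi_0(A)+\Pi_0(-A)]$ with $A=\Psi(z)B$. For even $d$ this vanishes, because $-I_d\in\sod$. For odd $d$, we may assume by~\eqref{eq:gap} that $A=\sum_as_a\mathsf u_a\mathsf v_a^\top$ is a singular value decomposition with $s_{d-1}>s_d>0$. Exchanging $A$ and $-A$ if necessary, we may also assume $\det A>0$. Then
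\[
\Pi(A)=\sum_{a\le d}\mathsf u_a\mathsf v_a^\top,\qquad\Pi(-A)=-\sum_{a<d}\mathsf u_a\mathsf v_a^\top+\mathsf u_d\mathsf v_d^\top .
\]
Their average has nuclear norm one, which proves (c).
\end{proof}

\end{document}
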